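# Privacy Audit in One Run under Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the property behind tight privacy audit in one run survives composition. The property says that $n$ secret bits are no easier to guess from the audited algorithm than from $n$ independent $f$-DP channels. Every pure DP mechanism has it. We show that it is lost after a single composition: two $\varepsilon$-DP steps can save any $o(n^{2/3})$ errors over the independent channels, with probability tending to one. It nevertheless survives to first order. For $k$ adaptive black-box steps, the probability of saving $\eta n$ errors is at most $\exp(1-ne^{-k/(2\eta^2)})$. We prove that the exponential loss in $k$ is necessary, so that $n$ canaries support a tight audit of $\Theta(\log n)$ pure DP steps and no more.

**Index Terms:** Privacy Audit, Composition, Differential Privacy

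## 1. Introduction

Differential privacy (DP) is useful largely because it composes. Practical algorithms are assembled from simple private steps, and their guarantee is computed from the guarantees of those steps. A privacy audit tests the result. In a one-run audit [2], each of $n$ random bits decides whether a canary is in the dataset. The auditor runs the algorithm once and guesses the bits, and too few errors refute the privacy claim.

Xiang et al. [1] obtain tight audits by comparing the error count with that of $n$ independent channels, each having the claimed trade-off function $f$. They call this comparison *transmission dominance*. It does not follow from $f$-DP alone, as a mechanism that occasionally publishes its whole input shows. They therefore assume that the correctness of other guesses gives no advantage on the current one, and argue that realistic algorithms comply.

Since realistic algorithms are compositions, we ask: *if every step is dominated by independent channels, is the composition?* For $k$ pure DP steps, both boundary cases are known. Randomized response is the worst case for $k=1$ and every $n$ [2], and for $n=1$ and every $k$ [3].

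**Contribution.** We answer the question for general $n$ and $k$.

*A composition theorem for audits.* To first order, the answer is yes (Theorem 1). The steps may be arbitrary pure DP mechanisms, arbitrary local $f$-DP mechanisms, or sub-sampled versions of either, interleaved adaptively. Nothing is assumed about the decoder or the dependence between its errors.

*Failure of exact dominance.* Two $\varepsilon$-DP steps can imitate randomized response with a slightly larger parameter on all $n$ bits (Theorem 2). The independent-channel test then rejects a true privacy claim with probability tending to one.

*The cost of each step.* The error exponent of the audit is $ne^{-\Theta(k)}$, up to additive constants (Theorem 3 and Corollary 1). After $O(\log n)$ steps with a fixed total budget, 99% of the bits can be recovered with constant probability.

## 2. Preliminaries

### 2.1. Differential Privacy (DP)

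We fix the canaries and regard a mechanism as acting on $b\in\{0,1\}^n$, with Hamming distance $d$. It is $\varepsilon$-DP if flipping one bit changes the probability of any event by a factor of at most $e^\varepsilon$.

The *$f$-channel* maps 0 to a sample of $P$ and 1 to a sample of $Q$, where $(P,Q)$ has trade-off function $f$. By Blackwell's theorem, any pair with trade-off function at least $f$ is a post-processing of $(P,Q)$. Sending one bit through independent channels $f_1,\dots,f_k$ gives the channel $f_1\otimes\dots\otimes f_k$, which is also the $f$-DP guarantee of an adaptive composition [4]. Randomized response $\mathrm{RR}_\varepsilon$ flips a bit with probability $1/(1+e^\varepsilon)$. We write $f_\varepsilon$ for its trade-off function.

### 2.2. Privacy Audit

The secret $B$ is uniform on $\{0,1\}^n$. A decoder sees the output and returns $\hat B\in\{0,1,\bot\}^n$ with exactly $r\ge1$ released guesses, of which $T$ are wrong.

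For one $f$-channel with a uniform input, consider the Bayes error probability given the output. Let $\gamma:(0,1)\to[0,1/2]$ be the non-increasing quantile function of this random variable. The benchmark is

$$\bar T_f=n\int_{1-r/n}^1\gamma(w)\,dw .$$

This is $r\bar\gamma(1-r/n)$ in the notation of [1]. Independent $f$-channels, with the $r$ most confident guesses released, make $\bar T_f+o(n)$ errors with high probability.

## 3. Related Work

Steinke et al. [2] prove exact binomial dominance for pure DP. Mahloujifar et al. [5] and Swanberg et al. [6] give tail bounds for every $f$-DP mechanism. These apply to a composition through its final trade-off function, and Section 6.1 shows that no bound of that kind implies Theorem 1. Other tight analyses assume independent guesses [7], a condition on the errors [1], or a Gaussian model of the canary scores [8]. Keinan et al. [9] characterize the best expected guessing accuracy.

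Our upper bound uses three known ideas: conditioning on a rare event to prove a strong converse [10], revealing random coordinates to remove correlations [11], and the optimality condition for log-optimal portfolios [12].

The closest precedent for our attacks is due to Rogers et al. [13]. They show that a short syndrome followed by an approximate DP step can reveal a dataset. Leeman and Manurangsi [14] thin a candidate set to create a gap that noisy queries can exploit. We also use the Poisson functional representation [15] and the inverse sensitivity mechanism [16]. The tilted race and the pipeline in our proofs are, to our knowledge, new.

## 4. Motivation & Method Overview

The proof in [2] needs independent secret bits. After one step of a composition they are dependent given the transcript, and the next step can be designed around that dependence. Induction on $k$ therefore fails at $k=2$.

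**Method overview.** We track the scale at which the dependence lives.

1. Hide a random set of $m$ bits and reveal the rest. A step can outperform independent channels on the hidden bits only to the extent that they are correlated.
2. There are about $\log n$ scales for $m$. At each step, the correlation per bit sums to $O(1)$ over these scales. If $k\ll\log n$, some scale is nearly free of correlation at every step.
3. Conversely, pure DP steps can move dependence up by one scale in $O(1)$ steps. A lucky event at the smallest scale then reaches all $n$ bits after $O(\log n)$ steps.

## 5. Methodology

### 5.1. Product Dominance

Later steps face biased bits, so we need a form of dominance that allows every product prior. Identify an action on one bit with its payoff vector $u=(u(0),u(1))$. For compact $U\subset(0,\infty)^2$, let $\mathrm{val}_f(p,U)$ be the best expected payoff from choosing $u\in U$ after seeing a Bernoulli$(p)$ bit through the $f$-channel.

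**Definition 1 (Product Dominance).** A mechanism $\mathcal M$ is *product-dominated by $f$* if

$$\mathbb E\prod_{i=1}^n u_i^Y(B_i)\le\prod_{i=1}^n\mathrm{val}_f(p_i,U_i),\qquad Y\sim\mathcal M(B),$$

for all independent $B_i\sim\mathrm{Bernoulli}(p_i)$ with $p_i\in[0,1]$, all compact $U_i\subset(0,\infty)^2$, and all measurable choices $y\mapsto u_i^y\in U_i$.

**Lemma 1 (Building Blocks. Proof in Appendix C.1).**

(a) Every $\varepsilon$-DP mechanism is product-dominated by $f_\varepsilon$.

(b) A local mechanism, which sends the bits through independent channels with trade-off functions at least $f$, is product-dominated by $f$.

(c) Let $\mathcal M$ be product-dominated by the channel $(P,Q)$. Keep each input bit independently with probability $q$, set the others to 0, and run $\mathcal M$. The result is product-dominated by $(P,(1-q)P+qQ)$.

Part (a) covers the Laplace, exponential and sparse vector mechanisms with arbitrary canaries. Part (b) covers Gaussian noise with orthogonal canaries.

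### 5.2. Composition Theorem

**Theorem 1 (Tail Bound under Composition. Proof in Appendix C.2).** Consider $k$ adaptive steps, where step $j$ is product-dominated by $f_j$ for every value of the earlier outputs. Let $f=f_1\otimes\dots\otimes f_k$. For every decoder and all $n$, $r$ and $\eta>0$,

$$\Pr\big[T\le\bar T_f-\eta n\big]\le\exp\!\big(1-n\,e^{-k/(2\eta^2)}\big).$$

**Proof sketch.** Condition on the event, and write its probability as $e^{-K}$. We pass a log-optimal value function backwards through the steps. For every $m$, this gives $2\eta^2m\le K+\sum_{j<k}C_j(m)$, where $C_j(m)$ is the total correlation of $m$ hidden bits after step $j$. With weights $1/(m(m-1))$, each $C_j$ telescopes to at most $\ln2$, while the left side sums to a harmonic series.

For pure DP steps, Theorem 1 is a strong converse for the optimal composition theorem [3]. The optimal curve bounds the realized accuracy of a single run as well as its expectation. Appendix A turns the bound into an audit.

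## 6. Evaluation

We evaluate Theorem 1 analytically, against worst-case mechanisms.

### 6.1. Comparison: Bounds That Use Only $f$

Take $f=f_\varepsilon^{\otimes k}$ with fixed $k\ge2$, and $r=n$. Draw one value $Z$ from the law of the absolute privacy loss of the $f$-channel, publish it, and apply $\mathrm{RR}_Z$ to every bit. This variant of the all-or-nothing example is $f$-DP.

Its error fraction converges to $1/(1+e^Z)$, a non-constant variable with mean $\bar T_f/n$. For small $\eta$, it therefore saves $\eta n$ errors with probability bounded away from zero. Every tail bound valid for all $f$-DP mechanisms is thus $\Omega(1)$, whereas Theorem 1 gives $e^{-\Omega(n)}$.

### 6.2. Two Steps

For $f=f_\varepsilon\otimes f_\varepsilon$ and $r=n$, independent channels make $\mathrm{Binomial}(n,1/(1+e^\varepsilon))$ errors. Exact dominance would confine the savings to $O(\sqrt n)$.

**Theorem 2 (Dominance Does Not Compose. Proof in Appendix C.3).** Fix $\varepsilon>0$, and let $s=s_n$ satisfy $s^2n\to\infty$ and $s^3n\to0$. There are two adaptive $\varepsilon$-DP steps and a decoder whose guesses, on every input $b$, are within total variation $o(1)$ of $\mathrm{RR}_{\varepsilon/(1-s)}$ applied to each bit. In particular, for any $\Delta_n=o(n^{2/3})$, one can have

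$$\Pr\Big[T\le\frac{n}{1+e^\varepsilon}-\Delta_n\Big]\to1 .$$

**Discussion.** A single $\varepsilon$-DP step satisfies both transmission dominance and the assumption of [1], for every decoder. At $r=n$ that assumption implies binomial dominance. Hence neither property is preserved by composition.

### 6.3. Many Steps

We now take $\varepsilon=\mu/\sqrt k$. The claimed trade-off function then converges to the Gaussian curve $G_\mu$ as $k$ grows.

**Theorem 3 (Exponential Loss Is Necessary. Proof in Appendix C.4).** For all $\mu>0$ and $\xi\in(0,1)$, there are $c,C>0$ such that the following holds for all $n,k$. Some composition of $k$ steps, each $(\mu/\sqrt k)$-DP, has a decoder that on every input guesses all but at most $\xi n$ bits correctly, with probability at least

$$\exp\!\big(-C(1+ne^{-ck})\big).$$

**Corollary 1.** Fix $\mu>0$ and $\rho\in(0,1]$, and let $r=\lceil\rho n\rceil$. Fix $0<\eta<\int_{1-\rho}^1\gamma_{G_\mu}$. Let $p(n,k)$ be the supremum of $\Pr[T\le\bar T_f-\eta n]$ over decoders and compositions of $k$ steps that are each $(\mu/\sqrt k)$-DP, where $f=f_{\mu/\sqrt k}^{\otimes k}$. For all $n$ and all sufficiently large $k$,

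$$ne^{-k/(2\eta^2)}-1\;\le\;\ln\frac1{p(n,k)}\;\le\;C(1+ne^{-ck}).$$

*Proof.* The left side is Theorem 1. By the central limit theorem, $\int_{1-\rho}^1\gamma_f\to\int_{1-\rho}^1\gamma_{G_\mu}$. So $\bar T_f-\eta n\ge\xi n$ for some fixed $\xi>0$ and all large $k$. Apply Theorem 3 and release any $r$ guesses. ∎

Thus $p(n,k)\le e^{1-\sqrt n}$ for $k\le\eta^2\ln n$, while $p(n,k)\ge e^{-2C}$ for $k\ge c^{-1}\ln n$. In the second range, a test that rejects at $\bar T_f-\eta n$ errors cannot have level below $e^{-2C}$.

## 7. Conclusion

Dominance by independent channels does not compose exactly. For product-dominated steps it composes to first order, and each step costs a constant factor in the error exponent.

We have determined the dependence on $k$ up to constants in the exponent, but not the dependence on $\eta$. For two pure DP steps, the margin a sound audit needs lies between order $n^{-1/3}$ and order $(\log n)^{-1/2}$. Our upper bound on it is too large for numerical use at current audit sizes. Our attacks are not computationally efficient, and we do not claim that deployed algorithms behave like them.

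## Appendix A. Audit Implementation

The null hypothesis is that the algorithm is a composition as in Theorem 1. For level $\alpha$ and $n>\ln(e/\alpha)$, reject when

$$T\le\bar T_f-n\sqrt{\frac{k}{2\ln\big(n/\ln(e/\alpha)\big)}} .$$

By Theorem 1, a false rejection has probability at most $\alpha$. If $k=o(\log n)$, the threshold is $\bar T_f-o(n)$. This is optimal to first order, because independent channels satisfy the null hypothesis.

## Appendix B. Poisson Races

Let a mechanism $\mathcal K$ have densities $W(v\mid b)$ with respect to a probability measure $\nu$. A *race* is a Poisson process of points $(t,v)$, $t>0$, with intensity $dt\times\nu$. We call $t$ the time and $v$ the mark. The *height* of a point at $b$ is $\ln W(v\mid b)-\ln t$. If $\mathcal K$ is $\theta$-DP, heights are $\theta$-Lipschitz in $b$.

By a change of variables, the pairs (height, mark) form a Poisson process with intensity $e^{-h}dh\times\mathcal K(b)$. This gives the facts behind [15]:

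* The expected number of points above height $h$ is $e^{-h}$.
* The highest point, the *winner*, has height $X$ with $e^{-X}\sim\mathrm{Exp}(1)$. Its mark has law $\mathcal K(b)$ and is independent of $X$.
* Given the winner, the other points form a race restricted to heights below $X$.

We use two further standard facts [17]. First, $\mathbb E\exp(\sum_{\text{points}}g)=\exp\int(e^g-1)\,dt\,d\nu$ for $g\ge0$. Second, adding an independent point with density $g$ gives a process whose law has density $\sum_{\text{points}}g$ with respect to the law of the race.

Every point may carry a *tag*, an independent infinite string of uniform bits. Coins that do not depend on the data can be published with any step at no privacy cost.

**Lemma 2 (Pipeline).** Let $\theta\ge\varepsilon$, $R=\lceil36\theta/\varepsilon\rceil$, $\Lambda\ge0$, and let $x_0$ be a positive multiple of $R$. For $\ell\le L$, let $W_\ell(\cdot\mid b,v_{<\ell})$ be the $\nu_\ell$-density of a mechanism that is $\theta$-DP for each $v_{<\ell}$. There is a procedure with at most

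$$R\big(L+\lceil\log_2(3+2\Lambda/x_0)\rceil\big)$$

steps, each $\varepsilon$-DP, that has the following guarantee.

Fix $b$ and *planted* points $(\tau_\ell,V_\ell)$, with heights $X_\ell=\ln W_\ell(V_\ell\mid b,V_{<\ell})-\ln\tau_\ell$. Suppose the procedure receives $L$ tagged point sets and the first $y_0$ bits of each planted tag. Set $\ell$ consists of the planted point, unlabelled, and *decoys* forming a Poisson process of intensity at most $dt\times\nu_\ell$. If

$$X_\ell\ge0,\qquad X_\ell+y_0\ge x_0,\qquad\ln\tau_\ell\le\Lambda\qquad\text{for all }\ell,$$

then the procedure outputs $V_1,\dots,V_L$, except with probability $5LRe^{-x_0/R}$.

*Proof.* The procedure announces further bits of the planted tags. A point *survives* if its tag agrees with the announced bits. We bound the probability of a first mistake, so we may analyze each step using the true prefixes.

*Stability.* Say that set $\ell$ has *lead* $z$ if $y$ tag bits are known and $X_\ell+y\ge z$. Call it *bad* if a surviving decoy has height at least $X_\ell-z/3$. This has probability at most

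$$2^{-y}e^{-X_\ell+z/3}\le2^{-z}e^{z/3}\le e^{-z/3}.$$

For an input $b'$, the *greedy choice* takes the highest survivor of set 1 at $b'$. It then takes the highest survivor of set 2 given the first mark, and so on. Suppose sets $1,\dots,\ell$ have leads $z_1\ge\dots\ge z_\ell$ and none is bad. Since heights are $\theta$-Lipschitz, the greedy choice selects their planted points whenever $d(b,b')\le z_\ell/(6\theta)$.

*Schedule.* Put $J=\lceil\log_2(3+2\Lambda/x_0)\rceil$. Run phases $p=1,\dots,L+J-1$ of $R$ steps each. In phase $p$, the sets $\ell\le\min(p,L)$ are active and have lead $z_\ell=2^{p-\ell}x_0$. Each step announces $a_\ell=z_\ell/R$ new bits for every active set, so a phase doubles the leads.

*One step.* Let $w(b')$ list, for every active $\ell$, the next $a_\ell$ tag bits of the greedy choice at $b'$. Output a message $w$ with probability proportional to

$$\exp\big(-\tfrac\varepsilon2\min\{d(b,b'):w(b')=w\}\big).$$

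This is an exponential mechanism with a 1-Lipschitz loss, so it is $\varepsilon$-DP.

If no active set is bad, the correct message has weight 1. At most $2^{a_\ell+a_{\ell+1}+\cdots}\le4^{a_\ell}$ messages are first wrong in block $\ell$. Each has weight at most $e^{-\varepsilon z_\ell/(12\theta)}\le e^{-3a_\ell}$. Including its bad event, set $\ell$ therefore contributes at most $2e^{-a_\ell}$ to the failure probability of the step. The total over all steps is at most

$$2LR\sum_{i\ge0}e^{-2^ix_0/R}\le4LRe^{-x_0/R}.$$

*Output.* At the end, at least $(2^J-1)x_0\ge2\Lambda+2x_0$ bits of each planted tag are known. Output the mark of the earliest survivor in each set. A surviving decoy precedes the planted point with probability at most $e^\Lambda2^{-2\Lambda-2x_0}\le e^{-x_0}$. ∎

## Appendix C. Proofs

### C.1. Proof of Lemma 1

Extend each $u$ affinely to $[0,1]$, and put $\psi_i(x)=\max_{u\in U_i}u(x)$. Then $\mathrm{val}_f(p_i,U_i)$ is the mean of $\psi_i$ at the posterior.

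(a) Assume $\varepsilon>0$, since $\varepsilon=0$ falls under (b). If $p_i\in\{0,1\}$, let $\ell_i$ be the constant $\psi_i(p_i)$. Otherwise, let $p_i^-<p_i^+$ be the two posteriors under $\mathrm{RR}_\varepsilon$, and let $\ell_i$ be the affine function that equals $\psi_i$ at both. Posteriors average to the prior, so $\ell_i(p_i)=\mathrm{val}_{f_\varepsilon}(p_i,U_i)$. By convexity, $\psi_i\le\ell_i$ on $[p_i^-,p_i^+]$.

If $u$ attains $\psi_i(p_i^+)$, then $\ell_i-u$ is zero at $p_i^+$ and nonnegative at $p_i^-$. Hence $\ell_i(0)\ge u(0)>0$. Symmetrically, $\ell_i(1)>0$.

By $\varepsilon$-DP, the posterior of a non-degenerate $B_i$ given $(Y,B_{-i})$ lies in $[p_i^-,p_i^+]$. So for every $i$,

$$\mathbb E[u_i^Y(B_i)\mid Y,B_{-i}]\le\mathbb E[\ell_i(B_i)\mid Y,B_{-i}].$$

Replace $u_i^Y(B_i)$ by $\ell_i(B_i)$, one index at a time. The other factors are always positive functions of $(Y,B_{-i})$, so the expectation never decreases. It ends at $\prod_i\ell_i(p_i)$.

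(b) By Blackwell's theorem, $Y$ is a post-processing of $n$ independent $f$-channel outputs. Given those outputs and $Y$, the bits are independent, with posteriors $x_i$. The conditional expectation of the product is at most $\prod_i\psi_i(x_i)$, and the $x_i$ are independent.

(c) The sub-sampled vector $B'$ has independent coordinates. Given $B'$, the bits $B_i$ are independent of each other and of $Y$. Replace each $u\in U_i$ by $x\mapsto\mathbb E[u(B_i)\mid B_i'=x]$, and apply Definition 1 to $\mathcal M(B')$. The $i$-th factor of the resulting bound is the value of seeing $B_i$ through $(P,(1-q)P+qQ)$. ∎

### C.2. Proof of Theorem 1

By averaging, we may assume that the decoder is deterministic.

**Payoffs.** Let $\rho=r/n$. Choose $t\in[0,1/2]$ with $\gamma\ge t$ on $(0,1-\rho)$ and $\gamma\le t$ on $(1-\rho,1)$. Define $\phi(b,a)=t-\mathbf 1\{a\ne b\}$ for $a\in\{0,1\}$, and $\phi(b,\bot)=0$. These values lie in $[t-1,t]$. The best expected payoff on one $f$-channel is

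$$v=\int_0^1(t-\gamma)_+=\rho t-\bar T_f/n .$$

Since $\sum_i\phi(B_i,\hat B_i)=tr-T$, our event is $\{\sum_i\phi(B_i,\hat B_i)\ge n(v+\eta)\}$.

**Value functions.** Put $\lambda=4\eta$. A randomized one-bit decoder $A$ that sees its bit through the channels $f_{j+1},\dots,f_k$ defines a vector $u(b)=\mathbb E[e^{\lambda\phi(b,A)}\mid b]$. Let $\mathcal A_j$ be the closure of the set of these vectors. It is a compact convex subset of $(0,\infty)^2$, and:

1. $e^{\lambda\phi(\cdot,a)}\in\mathcal A_k$ for every $a\in\{0,1,\bot\}$.
2. If $u^z\in\mathcal A_j$ is chosen from the output $z$ of the $f_j$-channel, then $b\mapsto\mathbb E[u^z(b)\mid b]$ lies in $\mathcal A_{j-1}$.
3. Every $u\in\mathcal A_0$ has $(u(0)+u(1))/2\le e^{\lambda v+\lambda^2/8}$, by Hoeffding's lemma.

Define $\Psi_j(p)=\max_{u\in\mathcal A_j}\mathbb E_{b\sim p}\ln u(b)$.

**One step.** Let $\mathcal M$ be product-dominated by $f_j$. Fix a set $S$ and the bits outside it. Let $\Pi$ be *any* joint law of $(B_S,Y)$, with marginals $p_i=\Pi(B_i=1)$ and posteriors $p_i^Y=\Pi(B_i=1\mid Y)$. Let $\Pi_0$ be the law that draws the bits of $S$ independently with these marginals and then runs $\mathcal M$. We claim that

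$$\mathbb E_\Pi\sum_{i\in S}\Psi_j(p_i^Y)\le\sum_{i\in S}\Psi_{j-1}(p_i)+\mathrm{KL}(\Pi\,\|\,\Pi_0).\tag{1}$$

Let $u_i^*$ attain $\Psi_{j-1}(p_i)$, and let $u_i^Y$ attain $\Psi_j(p_i^Y)$. Differentiating from $u_i^*$ towards any $u\in\mathcal A_{j-1}$ gives $\mathbb E_{p_i}[u/u_i^*]\le1$. By property 2, the set $U_i=\{u/u_i^*:u\in\mathcal A_j\}$ has $\mathrm{val}_{f_j}(p_i,U_i)\le1$.

Apply product dominance, with degenerate priors and payoff 1 outside $S$. It shows that $Z=\prod_{i\in S}u_i^Y(B_i)/u_i^*(B_i)$ has $\mathbb E_{\Pi_0}Z\le1$. Now (1) follows from the Donsker–Varadhan inequality

$$\mathbb E_\Pi\ln Z\le\mathrm{KL}(\Pi\|\Pi_0)+\ln\mathbb E_{\Pi_0}Z .$$

For $j=1$, we instead use the law $\Pi_{\rm unif}$ with uniform bits on $S$, and $Z=\prod_{i\in S}u_i^Y(B_i)$. Properties 2 and 3 give

$$\mathbb E_\Pi\sum_{i\in S}\Psi_1(p_i^Y)\le|S|\,(\lambda v+\lambda^2/8)+\mathrm{KL}(\Pi\,\|\,\Pi_{\rm unif}).\tag{2}$$

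**Change of measure.** Let the event have probability $e^{-K}>0$. From now on, $(B,Y_1,\dots,Y_k)$ has its law *conditioned on the event*. Its divergence from the original law is $K$. By the chain rule, $K=K_0+\dots+K_k$. Here $K_0$ is the divergence of $B$ from uniform, and $K_j$ is the expected divergence of the law of $Y_j$ given $(B,Y_{<j})$ from the kernel of step $j$.

Let $S$ be an independent uniform set of size $m$, and put $\mathcal F_j=(S,B_{S^c},Y_{\le j})$. Define

$$G_j=\mathbb E\sum_{i\in S}\Psi_j\big(\Pr[B_i=1\mid\mathcal F_j]\big).$$

Let $C_j(m)$ be the expected divergence of the law of $B_S$ given $\mathcal F_j$ from the product of its marginals.

For $j\ge2$, apply (1) conditionally on $\mathcal F_{j-1}$ and split the divergence by the chain rule. This gives $G_j\le G_{j-1}+C_{j-1}(m)+K_j$. Likewise, (2) gives $G_1\le m(\lambda v+\lambda^2/8)+K_0+K_1$. By property 1 and the conditioning,

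$$G_k\ge\lambda\,\mathbb E\sum_{i\in S}\phi(B_i,\hat B_i)\ge\lambda m(v+\eta).$$

Since $\lambda\eta-\lambda^2/8=2\eta^2$, we obtain

$$2\eta^2m\le K+\sum_{j=1}^{k-1}C_j(m)\qquad(1\le m\le n).\tag{3}$$

**Summing over scales.** Let $H_j(m)=H(B_S\mid\mathcal F_j)\in[0,m\ln2]$. For a uniform $i\in S$, the chain rule shows that the average entropy of $B_i$ given $\mathcal F_j$ is $H_j(m)-H_j(m-1)$. Therefore $C_j(m)=m\big(H_j(m)-H_j(m-1)\big)-H_j(m)$. For $m\ge2$ this reads

$$\frac{C_j(m)}{m(m-1)}=\frac{H_j(m)}m-\frac{H_j(m-1)}{m-1}.$$

Let $m_0=\lfloor K\rfloor+1$. If $m_0\ge n$, the theorem is immediate. Otherwise, divide (3) by $m(m-1)$ and sum over $m_0<m\le n$:

$$2\eta^2\ln\frac n{m_0}\le\frac K{m_0}+(k-1)\ln2\le k .$$

Hence $K+1\ge m_0\ge ne^{-k/(2\eta^2)}$. ∎

### C.3. Proof of Theorem 2

Let $\kappa=1-s$ and $\theta=\varepsilon/\kappa$. Use a race for bitwise $\mathrm{RR}_\theta$, with $\nu$ uniform. Write $h_m(b)$ for the height of point $m$, and $X(b)$ for the winning height. Define $x$ by

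$$\kappa x=(1+\theta^2/8)\,s^2n+4\ln n .$$

Then $x\to\infty$ and $sx\to0$. We take $n$ large throughout.

**First step.** Output a point set whose law has density $e^{\kappa X(b)}/\Gamma(s)$ with respect to the race. The normalizer is $\Gamma(s)$ for every $b$, because $e^{-X(b)}\sim\mathrm{Exp}(1)$. Since $\kappa X(b)$ is $\varepsilon$-Lipschitz, this step is $\varepsilon$-DP.

The tilt makes $e^{-X}$ a $\mathrm{Gamma}(s,1)$ variable and leaves the law given $X$ unchanged. Using $\Gamma(s)\ge1/(2s)$,

$$\Pr[X<3x]\le2s(3x+1)\to0,\qquad\Pr[X>n]\le2e^{-sn}\to0 .$$

The winner's mark $V$ is still exactly $\mathrm{RR}_\theta(b)$. Except with probability $e^{-x}$, no other point is higher than $x$.

**Candidates.** The variable $\ln W(V\mid b)$ is a sum of $n$ independent terms of range $\theta$, and its mean $I$ does not depend on $b$. Call a point a *candidate* if its time is at most $t_*=e^{I+sn}$. The winner's time is $W(V\mid b)e^{-X}$, so by Hoeffding's inequality it is a candidate with probability tending to one.

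For the untilted race and any $b'$, Hoeffding's lemma gives

$$\mathbb E\sum_{\text{cand.}}e^{\kappa h_m(b')}=\frac{t_*^s}{s}\,\mathbb E_{V\sim\mathrm{RR}_\theta(b')}W(V\mid b')^{-s}\le\frac{e^{(1+\theta^2/8)s^2n}}s\le e^{\kappa x}.$$

Thus $Z(b')=\sum_{\text{cand.}}\min\{1,e^{\kappa(h_m(b')-x)}\}$ has mean at most 1, and $\mathbb Ee^{Z(b')}\le e^2$. Call the point set *regular* if $Z(b')\le3n$ for all $b'$. The untilted race is irregular with probability at most $2^ne^{2-3n}$. On $\{X\le n\}$ the tilt is at most $e^n$, so the first step's output is regular with probability tending to one.

**Second step.** Regularity depends only on the first output. If it fails, output $\bot$. Otherwise, for each candidate $m$, define

$$S_m=\{b':h_m(b')\ge3x,\text{ and }h_{m'}(b')\le x\text{ for all candidates }m'\ne m\}.$$

Let $d_m=d(b,S_m)$, which is infinite if $S_m$ is empty, and let $F(d)=1/(1+e^{\varepsilon d}/n)$. Output $m$ with probability $(1-1/n)F(d_m)$, and $\bot$ with the remaining probability.

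We check that this is a valid $\varepsilon$-DP mechanism. Distinct sets $S_m$ are at distance at least $2x/\theta$. Hence every $m$ other than a nearest one, $m_0$, has $\theta d_m\ge x$. Also $\theta d_m\ge3x-h_m(b)$ for every $m$. It follows that, for every $b$,

$$\sum_{m\ne m_0}F(d_m)\le n\sum_{m\ne m_0}e^{-\kappa\theta d_m}\le ne^{-\kappa x}Z(b)\le3/n^2 .$$

The probability of $\bot$ therefore equals

$$(1-1/n)\big(1-F(\min_md_m)\big)+\zeta(b),\qquad\zeta(b)\in[\,1/n-3/n^2,\;1/n\,].$$

Both $\ln F$ and $\ln(1-F)$ are $\varepsilon$-Lipschitz. For large $n$, the term $\zeta$ is positive and varies by a factor of at most $e^\varepsilon$. So every output satisfies the DP inequality.

**Accuracy.** With probability tending to one, uniformly in $b$, the point set is regular and $b\in S_m$ for the winner $m$. The second step then outputs the winner with probability $(n-1)/(n+1)$, and the decoder guesses its mark $V$.

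Finally, $V$ has $n/(1+e^\varepsilon)-\Theta(sn)$ errors, up to fluctuations of order $\sqrt n$. For the last claim, choose $s$ so that $sn/\max(\Delta_n,\sqrt n)\to\infty$ and $s^3n\to0$. ∎

### C.4. Proof of Theorem 3

Constants depend only on $\mu$ and $\xi$. For bounded $k$, random guessing succeeds with probability at least $2^{-n}$, which suffices when $C$ is large. So let $k$ be large, put $\varepsilon=\mu/\sqrt k$, and fix the input $b$.

**The target.** For an integer constant $A$, set

$$\theta=A\varepsilon\le1,\qquad R=36A,\qquad L=\lfloor k/(4R)\rfloor,\qquad D=\lceil\theta^{-1}\ln(200/\xi)\rceil .$$

Generate $V_1,\dots,V_L\in\{0,1\}^n$ independently across coordinates. In coordinate $i$, draw $V_{\ell,i}=\mathrm{RR}_\theta(b_i)$ until the walk $\sum_\ell(2V_{\ell,i}-1)$ reaches $\pm D$. Then stop the walk and draw the remaining entries uniformly.

Each $V_\ell$ is $\theta$-DP given $V_{<\ell}$, and has density $W_\ell\le2^n$ with respect to the uniform law. The whole sequence $V$ is $\theta D$-DP, since its log-likelihood ratio for bit $i$ is $\theta$ times the stopped walk.

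Guess each bit from the sign of its stopped walk. By gambler's ruin and the Chernoff bound, a guess is wrong with probability at most

$$e^{-\theta D}+\cosh(\theta/2)^{-L}\le\xi/200+e^{-A\mu^2/2880}.$$

Choose $A$ so that this is at most $\xi/100$. By Markov's inequality, $V$ yields at most $\xi n$ errors with probability at least $0.99$.

It remains to publish $V$. Put $N=n2^{-k/(8R)}$ and $x_0=R\lceil k+N\rceil$. Suppose we have point sets in which $V$ is planted with all heights at least $x_0$. Lemma 2, with $\Lambda=n$ and $y_0=0$, then recovers $V$ in at most $k/4+k/8+4R\le k/2$ steps. It fails with probability at most $2ke^{-k}$. We obtain such point sets in one of two ways.

**Case 1: $N\ge1$.** Publish $L$ independent races. Regard their successive winners at $b$ as the planted points, using the earlier winners' marks to define the heights in race $\ell$. The marks have the law of $V$ and are independent of the winning heights.

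All these heights are at least $x_0$ with probability at least $e^{-L(x_0+1)}\ge e^{-k^2N}$. Given this event, we succeed with probability at least $1/2$. Since $k^2N\le Cn2^{-k/(16R)}$, the claim follows.

**Case 2: $N<1$.** Here $x_0=R(k+1)$. We describe an $O(1)$-DP mechanism $\mathcal N$ that produces the point sets, and then run it using $k/2$ steps.

*The mechanism $\mathcal N$.* Draw $V$ and independent heights $X_\ell=2x_0+\mathrm{Lap}(L\theta)$. Put $\tau_\ell=W_\ell(V_\ell\mid b,V_{<\ell})e^{-X_\ell}$. Add $(\tau_\ell,V_\ell)$ to a fresh race, and output the $L$ unlabelled point sets.

Given $V$, the vector $(\ln\tau_\ell)_\ell$ is a Laplace mechanism whose sensitivity bound and scale are both $L\theta$. Hence $\mathcal N$ is $\theta'$-DP for the constant $\theta'=\ln(200/\xi)+2$. All heights are at least $x_0$, except with probability $Le^{-x_0/(L\theta)}=o(1)$ as $k\to\infty$.

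*Its output carries little information.* Let $\nu'$ be the law of $L$ independent races. Given $V_{<\ell}$, the planted point has density $g=e^h\varphi(h)$ with respect to $dt\times\nu$. Here $h$ is the point's height and $\varphi\le1$ is the density of $X_\ell$. The planted set thus has density $\sum_{\text{points}}g$ with respect to a race.

The decoys contribute mean 1 to this sum. By Jensen's inequality, the divergence of the planted set from a race is at most $\mathbb E\ln(1+e^{X_\ell})\le1+2x_0+L\theta$. Given $V_{<\ell}$, set $\ell$ is independent of the earlier sets. The chain rule and convexity therefore give

$$\mathrm{KL}(\mathcal N(b)\,\|\,\nu')\le L(1+2x_0+L\theta)\le k^2 .$$

Let $W'$ be the $\nu'$-density of $\mathcal N(b)$. Under $\mathcal N(b)$ we have $\mathbb E(\ln W')_+\le k^2+1$, so $\ln W'\le k^3$ with probability $1-o(1)$.

*Running $\mathcal N$.* Publish one tagged race for $\mathcal N$, whose marks are $L$-tuples of point sets. Condition on its winner having height at least $z_0$, a large integer constant. This event has probability at least $e^{-z_0-1}$ and is the only luck we need. The winner's mark still has law $\mathcal N(b)$, and the logarithm of its time is at most $k^3$ with probability $1-o(1)$.

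Let $R'=\lceil36\theta'/\varepsilon\rceil=O(\sqrt k)$ and $x_0'=R'\lceil\ln k\rceil$. We first raise the lead from $z_0$ to $x_0'$, one tag bit at a time. At lead $z$, run the one-bit version of the step in Lemma 2 a total of $t_z=\lceil kz^{-3/2}\rceil$ times, and announce the majority.

Unless the set is bad, each answer is correct with odds at least $e^a$, where $a=\varepsilon z/(12\theta')$. The majority then fails with probability at most $\cosh(a/2)^{-t_z}\le e^{-t_z\min(a^2,1)/10}$. We have $t_za^2\ge\mu^2\sqrt z/(144\theta'^2)$, and $t_z\ge k^{1/5}$ for $z\le x_0'$. The total failure probability is therefore at most

$$\sum_{z\ge z_0}\Big(e^{-z/3}+e^{-\mu^2\sqrt z/(1440\theta'^2)}\Big)+x_0'\,e^{-k^{1/5}/10}.$$

The number of steps is at most $3k/\sqrt{z_0}+x_0'$. For a large constant $z_0$ and all large $k$, these two bounds are at most $0.01$ and $k/4$.

Now apply Lemma 2 to this single race, with parameters $\theta'$, $x_0'$ and $\Lambda=k^3$. It recovers the winner's mark in $O(\sqrt k\log k)\le k/4$ steps, except with probability $5R'/k=o(1)$. That mark is the required collection of point sets. We tag its points with fresh public coins and recover $V$ in the remaining $k/2$ steps.

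Conditionally on the lucky event, all failure probabilities sum to less than $1/2$. The overall success probability is at least $e^{-z_0-1}/2$, a constant. ∎
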